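# Computation Graphs Below the Biclique Barrier for Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchically Aggregated computation Graphs (HAGs) speed up graph neural networks by sharing partial aggregations between nodes with common neighbors. We ask how much can be shared when the common neighbors come from geometry. For radius graphs of degree $\Delta$ in $\mathbb R^d$, biclique covers need about $\Delta^{(d-1)/(d+1)}$ aggregations per node. In the plane this is the familiar $n^{4/3}$ bound.

We show that hierarchical max-aggregation beats this bound by a polynomial factor. For every point set and most radii, $\tilde O(\Delta^{(d-1)/(d+2)})$ aggregations per node compute the exact output. In the plane this is $\tilde O(n^{5/4})$ in total, although single-layer HAGs need $\tilde\Omega(n^{4/3})$ already on random points. On random points, a polynomial improvement holds for all neighborhoods with more than two derivatives of smoothness, even if each node has its own shape. The construction is optimal up to logarithmic factors in two senses: among all HAGs for $C^s$ neighborhoods with $2\le s\le 2+2/(d+2)$, and among incrementally built HAGs for radius graphs.

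## 1 Introduction

Each layer of a graph neural network (GNN) aggregates, for every node, the activations of its neighbors. Jia et al. [1] observed that clustered graphs make much of this work redundant. They introduced HAGs to share it, and measured up to $6.3\times$ fewer aggregations.

However, these measurements leave two questions open. How does the saving grow with the degree of a clustered graph? And is the hierarchy needed, or does one layer of shared nodes do as well?

We study both questions on geometric graphs, a standard model of clustering. Nodes are points, and the neighbors of a node are the points in a region, such as a ball around it. We consider max-aggregation, which is used by GraphSAGE with pooling [2] and by PointNet++ [3]. Range searching gives a single-layer HAG of size about $n^{2-2/(d+1)}$ for a radius graph [6, 7]. In the plane, this exponent is that of the Szemerédi–Trotter theorem, and one layer cannot improve it [8].

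In this paper, we go below this bound by using a second kind of redundancy. Suppose that node $v_1$ needs the maximum of $\{a_1,b_1\}$, and node $v_2$ needs the maximum of a disjoint set $\{a_2,b_2\}$. If $a_2,b_2$ are also neighbors of $v_1$, and $a_1,b_1$ are also neighbors of $v_2$, then one node holding the maximum of all four serves both. Receiving a neighbor twice does not change a maximum.

We apply this to entire computations. The expensive part of a neighborhood is its boundary. We cut the boundaries into small patches and group the patches that are nearly tangent to a common paraboloid. The points of each patch then lie safely inside the neighborhoods served by the other patches of its group. After an affine change of coordinates, all these patches need the same network, so one copy of the network serves the whole group.

Our contributions are:

- **A smaller exact HAG.** We obtain the exponents in Table 1 on random points (Theorem 2). For radius graphs, the bound holds for every point set and most radii (Theorem 3).
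- **A worst-case bound with tolerance.** If pairs within a factor $1-\varepsilon$ of the radius may be dropped, then $\tilde O(\varepsilon^{-d/3})$ aggregations per node suffice for every point set, every radius and $d\ge3$ (Theorem 3).
- **Lower bounds.** The construction is optimal for a range of smoothness classes (Theorem 4). It is polynomially better than every single-layer HAG on planar random radius graphs (Theorem 5). It is optimal for radius graphs whose nodes arrive over time (Theorem 6).

## 2 Related Work

**HAGs.** Jia et al. [1] search for HAGs greedily. Porter and Wootters [4] show that the approximation guarantee claimed in [1] fails. They also report that single-layer HAGs save almost as much as multi-layer HAGs in their experiments. We use neither the greedy search nor its analysis.

**Biclique covers.** A single-layer HAG for max-aggregation is a biclique cover, as in the graph compression of Feder and Motwani [5]. Radius graphs have covers of size $\tilde O(n^{4/3})$ in the plane [6] and $O(n^{2-2/(d+1)+\varepsilon})$ in $\mathbb R^d$ [7]. Cardinal and Yuditsky [8], building on Erickson [9], show that $n^{4/3}$ is necessary for some unit disk graphs. Theorem 5 proves this, up to a logarithm, for random points, where our upper bound applies.

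**Idempotent range searching** is the closest earlier work. Arya, Malamatos and Mount [11] and da Fonseca and Mount [12] answer queries using the stored maxima of large overlapping sets, such as inscribed balls. Our paraboloids come from this idea. For halfspaces and uniform points, $m$ stored maxima give query cost $\tilde\Theta((n^d/m)^{1/(d+1)})$ [12, 13].

Balancing $m$ against $n$ queries gives our exponent for radius graphs. But that trade-off does not charge for computing the stored maxima, and a GNN must recompute them in every layer. Our main step is to compute the shared values at logarithmic cost each, by superimposing many local networks. Theorem 6 adapts the lower bounds of [10, 13] from halfspaces to balls. The local network itself is a butterfly of the kind used for discrete Radon transforms [14] and in [12].

**OR circuits.** HAGs for max and for sum are the OR circuits and SUM circuits of [15]. Polynomial gaps are known between these two models [16], between one layer and many [17], and between shallow and deep circuits [18]. Those results use specially designed graphs. Our gap appears on a typical geometric graph.

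## 3 HAGs on Geometric Graphs

### 3.1 HAG Definition

Let a graph have node set $\mathcal V$, with $|\mathcal V|=n$, and neighborhoods $\mathcal N(v)$. A HAG is a directed acyclic graph with an input and an output for each $v\in\mathcal V$, a set $\mathcal V_A$ of aggregation nodes, and an edge set $\widehat{\mathcal E}$. The *cover* of a node is the set of inputs that reach it. The HAG is *equivalent* to the graph if output $v$ has cover $\mathcal N(v)$ for every $v$. It then computes every neighborhood maximum exactly, for all activations.

The *size* of a HAG is $|\widehat{\mathcal E}|$, and its *depth* is the length of its longest path. It is *single-layer* if its depth is at most two.

### 3.2 Regular Neighborhoods

Each node $v$ has a point $x_v\in\mathbb R^d$ and a region $\Omega_v$, and $\mathcal N(v)=\{w:x_w\in\Omega_v\}$. In a *radius graph*, $\Omega_v$ is the closed ball of radius $r$ around $x_v$, so self-loops are included. We write points as $(u,h)$ with $u\in\mathbb R^{d-1}$.

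Fix $d\ge2$, a smoothness $s\in[2,3]$ and a constant $B$. Also fix a $q$-dimensional affine space $\mathcal Q$ of symmetric $(d-1)\times(d-1)$ matrices, and a smooth map $T$ from $\mathbb R^{d-1}$ to invertible matrices of that size. Hidden constants depend only on $d,s,B,T$.

A function $f:[0,1]^{d-1}\to\mathbb R$ is *regular* if:

- **(R1)** $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ are at most $B$, and $\|\nabla^2f(u)-\nabla^2f(u')\|\le B|u-u'|^{s-2}$.
- **(R2)** For every $u$, we have $\nabla^2f(u)=T(\nabla f(u))^\top Q(u)\,T(\nabla f(u))$ for some $Q(u)\in\mathcal Q$.

Condition (R2) says that the curvature has $q$ free parameters once the slope is known. It is no restriction when $T=I$ and $q=d(d-1)/2$.

Partition $\mathbb R^d$ into unit cubes. A region is *regular* if it meets at most $B$ cubes, and in each of them it is either the whole cube or a set $\{h\le f(u)\}$ with $f$ regular. The coordinates in each cube may be translated, permuted and reflected.

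Regions of bounded diameter with uniformly $C^s$ boundaries are regular after a constant rescaling. Balls with radii in $[4d^2,O(1)]$ are regular with $s=3$ and $q=1$, and with $q=0$ if all radii are equal (Appendix A.1). The case $q=1$ includes $k$-nearest-neighbor graphs on uniform points in a cube, for $k\ge C\log n$, since their radii are within a constant factor of each other with high probability.

Define
$$\sigma=\min\Big\{s,\ 2+\frac{d-1}{d+q-1}\Big\},\qquad \gamma=\frac{d-1}{d-1+\sigma}.$$
Whenever $s>2$, we have $\gamma<(d-1)/(d+1)$.

**Table 1.** Max-aggregation costs $\tilde O(\Delta^\gamma)$ per node. The standard computation costs $\Delta$.

| Neighborhoods | $q$ | $\sigma$ | $\gamma$ for $d=2$ | $\gamma$ for $d=3$ |
|---|---|---|---|---|
| Biclique bound, for comparison | – | $2$ | $1/3$ | $1/2$ |
| Arbitrary $C^3$ regions | $d(d-1)/2$ | $2+2/(d+2)$ | $2/7$ | $5/11$ |
| Balls of comparable radii | $1$ | $3-1/d$ | $2/7$ | $3/7$ |
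| Balls of one radius | $0$ | $3$ | $1/4$ | $2/5$ |

## 4 HAG Construction Algorithm

### 4.1 Cost Function

The cost in [1] is proportional to $|\widehat{\mathcal E}|-|\mathcal V_A|$, plus a term that depends only on $n$. We may delete aggregation nodes with empty covers and contract those of in-degree one. After this, $|\mathcal V_A|\le|\widehat{\mathcal E}|/2$. Size therefore measures this cost within a factor of two, and we state all bounds in terms of size.

### 4.2 Construction Algorithm

We treat each unit cube separately. One aggregation node holds all points of the cube and serves the regions that contain the cube. Algorithm 1 serves the regions whose boundaries cross it.

The algorithm has two parameters: an integer $K\ge2$ and a power of two $N\ge2$. It divides $[0,1]^{d-1}$ into $K^{d-1}$ *patches* and colors them periodically with a constant number of colors. It also uses a grid of $O(K^{d+1})$ paraboloids, each surrounded by a *band* of thickness $O(K^{-2})$. Appendix A gives the exact definitions.

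> **Algorithm 1.** HAG construction in one cube.
>
> **Input:** the points of the cube, and a regular function $f_v$ for each region that crosses it.
>
> 1. For each paraboloid and each color, create one copy of a fixed *core network* of resolution $N$.
> 2. For each point and each band that contains it, connect the point to the copy for that paraboloid and the color of the point's patch.
> 3. For each $v$ and each patch, choose a paraboloid nearly tangent to $f_v$ over the patch.
>    - Connect $v$, through a threshold gadget, to the points of the patch below the band.
>    - Connect $v$ to one exit of the copy for this paraboloid and the color of the patch.
> 4. For each $v$, add a direct edge from every point with $f_v(u)-\delta<h\le f_v(u)$.

Theorem 1 gives the value of $\delta$ for which the result is an equivalent HAG. Its proof is in Appendix A.

**Theorem 1.** *Suppose the cube has at most $m$ points and at most $m$ regular functions. Steps 1–3 produce a HAG of depth $O(\log N)$ and size*
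$$O\big((mK^{d-1}+K^{d+1}N^{d+q})\log(KN)\big).$$
*The cover of $v$ contains only points with $h\le f_v(u)$. It contains all points with $h\le f_v(u)-\delta$, where*
$$\delta=O\Big(K^{-s}+\frac{\log N}{K^2N}\Big).$$

Step 4 is cheap when the points are random. The next theorem holds for all choices of regions at once, so the regions may depend on the points. Its proof is in Appendix B.

**Theorem 2.** *Let $2\le\Delta\le n$. Draw $n$ independent points from a density that is at most $B\Delta/n$ and is supported on at most $Bn/\Delta$ unit cubes. With probability at least $1-1/n$, every choice of regular regions gives a graph with an equivalent HAG of depth $O(\log\Delta)$ and size*
$$O(n\Delta^{\gamma}\log n).$$

For radius graphs, we need no assumption on the points. The proof is in Appendix C.

**Theorem 3.** *Let $X$ be any set of $n$ points in $\mathbb R^d$, and let $r_0>0$.*

*(a) Let $\Delta$ be the average degree of the radius-$r_0$ graph, and draw $r$ uniformly from $[r_0,2r_0]$. The radius-$r$ graph has an equivalent HAG of expected size*
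$$O\big(n\Delta^{(d-1)/(d+2)}\log 2\Delta\big).$$

*(b) Let $d\ge3$ and $0<\varepsilon\le1/2$. There is a HAG of size*
$$O\big(n\,\varepsilon^{-d/3}\log^{d+1}(1/\varepsilon)\big)$$
*in which the cover of each $v$ contains every point within distance $(1-\varepsilon)r_0$ of $x_v$, and no point at distance more than $r_0$.*

By Markov's inequality, the bound in (a) holds for 99% of the radii in the interval.

**Time complexity.** Given the graph, the HAG can be built in time nearly linear in the sizes of the graph and the HAG (Appendix G). It is built once and reused for all layers, features and epochs.

## 5 Lower Bounds

In this section the points are independent and uniform in $[0,D]^d$, where $D\ge2$ is an integer and $\Delta=n/D^d\ge\log^4n$. Radius graphs have radius $1$. Theorem 2 applies to them after a constant rescaling.

### 5.1 Arbitrary HAGs

For general $C^s$ regions and $s\le2+2/(d+2)$, Theorem 2 has $\sigma=s$. No HAG of any depth does better, apart from logarithms (Appendix D).

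**Theorem 4.** *Let $s\in[2,3]$, $T=I$ and $q=d(d-1)/2$, and let $B$ be sufficiently large. With probability $1-o(1)$, there are regular regions for which every equivalent HAG has size*
$$\Omega\big(n\Delta^{(d-1)/(d-1+s)}/\log^2n\big).$$

### 5.2 Single-Layer HAGs

A planar random radius graph has a HAG of size $O(n\Delta^{1/4}\log n)$. This requires the hierarchy (Appendix E).

**Theorem 5.** *For $d=2$, with probability $1-o(1)$, every single-layer HAG equivalent to the radius graph has size $\Omega(n\Delta^{1/3}/\log n)$.*

### 5.3 Growing Graphs

In inductive learning [2], new nodes arrive after a graph has been processed. Suppose that the $n$ points are known, and that $n$ further nodes arrive one at a time at independent uniform positions. Each must receive exactly the original points within distance $1$ of it.

An *incremental* construction starts from any HAG on the original points. At each arrival it may add nodes and edges anywhere, but it deletes nothing. Algorithm 1 is incremental, because its aggregation nodes do not depend on the regions. Its exponent is optimal in this setting (Appendix F).

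**Theorem 6.** *For every $d\ge2$, every incremental construction has expected final size*
$$\Omega\big(n\Delta^{(d-1)/(d+2)}/\log n\big).$$

## 6 Conclusion

On geometric graphs, a HAG can share the structure of a computation between different sets of neighbors. For max-aggregation this improves polynomially on the biclique bound, and it attains the optimal exponent for a range of smoothness classes.

Three questions remain open. First, we do not know whether the exponent for radius graphs is optimal when all nodes are known in advance. Second, Theorem 3(a) does not cover a worst-case radius together with a worst-case point set. Third, the construction delivers some neighbors more than once, so it does not apply to sums. Our results are asymptotic, and we have not tested them at practical degrees.

## A Proof of Theorem 1

### A.1 Balls Are Regular

Suppose that a sphere with center $y=(y',y_d)$ and radius $\rho\ge4d^2$ meets a unit cube at $x=(x',x_d)$. After permuting and reflecting coordinates, $x_d-y_d\ge\rho/\sqrt d>1$. The whole cube therefore lies above height $y_d$. Every $u$ in its base satisfies
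$$|u-y'|\le\rho\sqrt{1-1/d}+\sqrt d\le\rho\big(1-\tfrac1{4d}\big).$$
Within the cube, the ball is $\{h\le f(u)\}$ for $f(u)=y_d+\sqrt{\rho^2-|u-y'|^2}$. This function has bounded derivatives up to order three. With $g=\nabla f$, differentiation gives
$$\nabla^2f=-\rho^{-1}\sqrt{1+|g|^2}\,(I+gg^\top).$$
So (R2) holds with $T(g)=(1+|g|^2)^{1/4}(I+gg^\top)^{1/2}$ and $Q=-I/\rho$.

### A.2 Two Building Blocks

**Lemma 1 (threshold gadget).** *Suppose that inputs and outputs have integer keys in a range of length $M\ge2$. One layer of aggregation nodes can connect each output to exactly those inputs whose keys are at most its own. It uses $O(\log M)$ edges per input and per output.*

*Proof.* Use one node for each dyadic interval of keys. A key lies in $O(\log M)$ such intervals, and a prefix of the range is a union of $O(\log M)$ of them. ∎

For a constant $C\ge1$, let $\mathcal P$ be the set of polynomials
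$$P(\zeta)=b+\langle\eta,\zeta\rangle+\tfrac12\zeta^\top Q\zeta,\qquad Q\in\mathcal Q,\quad |b|,|\eta|,\|Q\|\le C.$$

**Lemma 2 (core network).** *There is a directed acyclic graph with $O(N^{d+q}\log N)$ edges and depth $O(\log N)$, with the following property. Each $(\zeta,a)\in[-C,C]^d$ is assigned an entry node, and each $P\in\mathcal P$ is assigned an exit node. For some $\tau=O(\log N/N)$,*
$$a\le P(\zeta)-\tau\ \Longrightarrow\ \text{the entry of }(\zeta,a)\text{ reaches the exit of }P\ \Longrightarrow\ a\le P(\zeta).$$

*Proof.* Let $k=\log_2N$. Subdivide $[-C,C]^{d-1}$ dyadically, with levels $j=0,\dots,k$. Fix orthonormal coordinates on $\mathcal Q$. For a level-$j$ cube $R$ with center $o$, classify the polynomials in $\mathcal P$ by the coordinatewise integer parts of
$$NP(o),\qquad N2^{-j}\nabla P(o),\qquad N4^{-j}Q.$$
Two polynomials in one class differ by $O(1/N)$ on $R$. There are $O(N\cdot(N2^{-j})^{d-1}\cdot N^q)$ classes for each of the $2^{j(d-1)}$ cubes. Each level thus has $O(N^{d+q})$ pairs of a cube and a class.

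Create a node for each pair, and fix a representative polynomial of its class. For $j<k$, the node has one incoming edge for each child $R'$ of $R$. This edge comes from the node of $R'$ whose class contains the representative. The exit of $P$ is its level-0 node.

Starting from this exit and descending through the cubes that contain $\zeta$, we arrive at a unique leaf node. Let $P'$ be its representative and $o$ the center of its cube. Each level adds error $O(1/N)$, so for some integer constant $C_1$,
$$|P'(o)-P(\zeta)|\le C_1k/N.\tag{1}$$

For each leaf cube $R$, create entries $(R,i)$ for the integers $|i|\le CN+1$. The entry of $(\zeta,a)$ is $(R,\lceil Na\rceil)$, where $\zeta\in R$. Using Lemma 1, connect each leaf node of $R$ to the entries with $i\le\lfloor NP'(o)\rfloor-C_1k$. The total number of edges is $O(N^{d+q}\log N)$.

The entry of $(\zeta,a)$ reaches the exit of $P$ exactly when $\lceil Na\rceil\le\lfloor NP'(o)\rfloor-C_1k$. By (1), both implications hold with $\tau=(2C_1k+2)/N$. ∎

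### A.3 Paraboloids and Bands

Partition $[0,1]^{d-1}$ into patches of side $1/K$, and name each patch by its lowest corner $p$. A point $(u,h)$ belongs to the patch that contains $u$. Let $\Lambda=B/2+1$. We use the paraboloids
$$G_{c,z}(u)=z-\Lambda|u-c|^2,\qquad c\in K^{-1}\mathbb Z^{d-1},\quad z\in K^{-2}\mathbb Z,$$
with $|c|$ and $|z|$ bounded by a sufficiently large constant. There are $O(K^{d+1})$ of them.

Given a regular $f$ and a patch $p$, choose $c$ nearest to $p+\nabla f(p)/(2\Lambda)$, and then choose $z$ by rounding. The resulting paraboloid $G=G_{c,z}$ satisfies
$$|f(p)-G(p)|\le K^{-2},\qquad|\nabla f(p)-\nabla G(p)|\le\Lambda\sqrt d/K.\tag{2}$$
The Hessian of $f-G$ lies between $2I$ and $(2B+2)I$. By Taylor's theorem, there is an integer constant $A$ such that
$$|f(u)-G(u)|\le AK^{-2}\quad\text{for all }u\text{ in patch }p.\tag{3}$$
Taylor's theorem also gives, for every $u\in[0,1]^{d-1}$,
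$$f(u)-G(u)\ge|u-p|^2-\Lambda\sqrt d\,|u-p|/K-K^{-2}.$$
Choose an integer constant $L$ so that the right side is at least $AK^{-2}$ whenever $|u-p|\ge(L-1)/K$. Color patch $p$ by $Kp\bmod L$, taken coordinatewise. Every other patch of that color is at distance at least $(L-1)/K$ from $p$. Hence
$$f(u)\ge G(u)+AK^{-2}\quad\text{on every other patch with the color of }p.\tag{4}$$

For a point $x=(u,h)$, define the key $\kappa_c(x)=\lceil K^2(h+\Lambda|u-c|^2)\rceil$. For every integer $j$,
$$\kappa_c(x)\le K^2z+j\iff h\le G_{c,z}(u)+jK^{-2}.\tag{5}$$
The *band* of $G_{c,z}$ consists of the points with $|\kappa_c(x)-K^2z|\le A$. A point is *below the band* if $\kappa_c(x)<K^2z-A$. For each $c$, a point lies in at most $2A+1$ bands. It therefore lies in $O(K^{d-1})$ bands in total.

### A.4 The Edges

**Steps 1 and 2.** Create a copy of the core network for each paraboloid and color. Let $x=(u,h)$ lie in patch $p$ and in the band of $G$. Put $g=\nabla G(p)$ and $\ell(u)=G(p)+\langle g,u-p\rangle$, and define
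$$\zeta=K\,T(g)(u-p),\qquad a=K^2(h-\ell(u)).$$
Both are bounded by a constant, since $h-G(u)$ and $G(u)-\ell(u)$ are $O(K^{-2})$. Connect $x$ to the entry of $(\zeta,a)$ in the copy for $G$ and the color of $p$. Points from different patches share this copy, and may share an entry.

**Step 3.** Fix $f=f_v$ and a patch $p$. Let $G=G_{c,z}$ be the paraboloid chosen in (2), with $g$ and $\ell$ as above. For each pair $(p,c)$ we keep one threshold gadget on the points of patch $p$, with keys $\kappa_c$. Through it, connect $v$ to the points of patch $p$ below the band of $G$.

Next, define
$$P(\zeta)=K^2\big(f(p)-G(p)\big)+K\big\langle\nabla f(p)-g,\ T(g)^{-1}\zeta\big\rangle+\tfrac12\zeta^\top Q(p)\zeta.$$
Its coefficients are bounded, by (2), (R1) and (R2). By (2), we also have $T(\nabla f(p))=T(g)+O(1/K)$. Now expand $f$ to second order at $p$. The remainder on the patch is $O(K^{-s})$, and $1/K\le K^{2-s}$. Thus, for some $e=O(K^{2-s})$,
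$$\big|K^2(f(u)-\ell(u))-P(\zeta)\big|\le e\quad\text{for all }u\text{ in patch }p.\tag{6}$$
Connect the exit of $P-e$, in the copy for $G$ and the color of $p$, to $v$. We take the constant $C$ in Lemma 2 large enough for all these entries and exits to exist.

**Size and depth.** Each point and each function contributes $O(K^{d-1}\log K)$ edges. The core copies contribute $O(K^{d+1}N^{d+q}\log N)$ edges. The depth is $O(\log N)$.

**Only neighbors reach $v$.** Suppose $(u,h)$ reaches $v$ through the edges added for patch $p$. There are three cases.

1. It passes through the threshold gadget. Then $h\le G(u)-AK^{-2}\le f(u)$, by (5) and (3).
2. It passes through the core and lies in patch $p$. Then $a\le P(\zeta)-e$ by Lemma 2, so $h\le f(u)$ by (6).
3. It passes through the core and lies in another patch. That patch has the color of $p$, and the point is in the band of $G$. Then $h\le G(u)+AK^{-2}\le f(u)$, by (5) and (4).

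The third case does not depend on what the core does with the point. This is why the copies can be shared.

**Neighbors away from the boundary reach $v$.** Put $\delta=(2e+\tau)/K^2$, which has the stated order. Let $(u,h)$ lie in patch $p$, with $h\le f(u)-\delta$. By (3) and (5), the point is below the band of $G$ or inside it. If it is below, it reaches $v$ through the threshold gadget. If it is inside, (6) gives
$$a\le K^2(f(u)-\ell(u))-2e-\tau\le P(\zeta)-e-\tau,$$
so it reaches $v$ through the core. ∎

## B Proof of Theorem 2

*Proof.* In every cube, take $K=\lceil\Delta^{1/(d-1+\sigma)}\rceil$. Let $N$ be the least power of two that is at least $\max\{2,K^{\sigma-2}\}$. Since $\sigma\le s$, Theorem 1 holds with $\delta=C_2K^{-\sigma}\log K$ for a constant $C_2$.

Each point lies in one cube, and each region meets $O(1)$ cubes. The edges outside the cores in Steps 1–3 therefore number $O(nK^{d-1}\log K)$. The nodes for whole cubes add $O(n)$ edges.

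By the definition of $\sigma$, we have $(\sigma-2)(d+q-1)\le d-1$. Hence
$$K^{d+1}N^{d+q}=O\big(K^{(d+1)+(d-1)+(\sigma-2)}\big)=O(\Delta K^{d-1}).$$
There are $O(n/\Delta)$ cubes, so the cores also have $O(nK^{d-1}\log K)$ edges in total.

It remains to bound Step 4. Fix a regular $f$ and a patch $p$. Round the coefficients of the quadratic Taylor polynomial of $f$ at $p$ to multiples of $K^{-3}$. On the patch, the resulting polynomial $\tilde f$ is within $O(K^{-s})=O(\delta)$ of $f$. The points used by Step 4 in this patch thus lie in
$$\{(u,h):u\text{ in patch }p,\ |h-\tilde f(u)|\le C_3\delta\}$$
for a constant $C_3$.

Over all cubes, coordinate choices, patches and rounded polynomials, these sets form a fixed family of size $n^{O(1)}$. The expected number of points in each set is $O(\Delta K^{1-d}\delta)=O(\log n)$. By a Chernoff bound and a union bound, with probability at least $1-1/n$ all of them contain $O(\log n)$ points.

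On this event, Step 4 adds $O(nK^{d-1}\log n)$ edges for every choice of regions. Finally, $K^{d-1}=O(\Delta^\gamma)$. ∎

## C Proof of Theorem 3

*Proof.* Rescale so that $r_0=4d^2$. By Appendix A.1, Theorem 1 applies with $s=3$ and $q=0$, with the same constants for all $r\in[r_0,2r_0]$. If Steps 1–3 miss a neighbor of $v$, that neighbor is within $\delta$ of the boundary sphere. Its distance from $x_v$ is then in $(r-\delta,r]$.

For a nonempty unit cube $Z$, let $m_Z$ be the number of points within distance $2r_0$ of $Z$. This bounds both the number of points in $Z$ and the number of balls that meet $Z$. We have $\sum_Zm_Z=O(n)$.

**(a)** Here $\gamma=(d-1)/(d+2)$. The points of any unit cube form a clique at radius $r_0$, and each $m_Z$ is at most the total count of $O(1)$ nearby cubes. Hence $\sum_Zm_Z^2=O(n\Delta)$.

In cube $Z$, take $K=N=\Theta(m_Z^{1/(d+2)})$. Steps 1–3 use $O(m_Z^{1+\gamma}\log2m_Z)$ edges. The value $\delta=O(K^{-3}\log K)$ does not depend on $r$. A fixed pair therefore needs an edge in Step 4 with probability $O(\delta)$. In expectation, Step 4 adds
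$$O(m_Z^2\delta)=O(m_Z^{1+\gamma}\log2m_Z)$$
edges. Since $\gamma<1$, every $m\ge1$ satisfies $m^\gamma\log2m=O\big((1+m/\Delta)\Delta^\gamma\log2\Delta\big)$. Summing over $Z$ proves (a).

**(b)** Put $r=r_0$ and $t=\varepsilon^{-d/3}$. If $m_Z<t$, use direct edges for all pairs with an input in $Z$. There are at most $m_Zt$ of them.

Otherwise run Steps 1–3 with $K=\lceil C_4t^{1/(d-1)}\rceil$. Let $N$ be the least power of two that is at least $\max\{2,\ C_4\log(1/\varepsilon)/(\varepsilon K^2)\}$. Since $K\ge C_4\varepsilon^{-1/3}$, a sufficiently large constant $C_4$ gives $\delta\le\varepsilon$. The covers are then as required.

We have $K^{d-1}=\Theta(t)$. Since $d\ge3$, we also have $K^{d+1}=O(t^2)$. Therefore
$$K^{d+1}N^d=O\big(K^{d+1}+K^{1-d}\varepsilon^{-d}\log^d(1/\varepsilon)\big)=O\big(t^2\log^d(1/\varepsilon)\big).$$
Since $t\le m_Z$, the cube uses $O(m_Zt\log^{d+1}(1/\varepsilon))$ edges. Summing over $Z$ proves (b). ∎

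## D Proof of Theorem 4

*Proof.* We count graphs, using the classical bump construction [19]. Let $\psi:\mathbb R^{d-1}\to[0,1]$ be smooth, supported in $(0,1)^{d-1}$, and equal to $1$ on $[1/4,3/4]^{d-1}$. Put
$$K=\big\lfloor(\Delta/(C_5\log n))^{1/(d-1+s)}\big\rfloor.$$
For a vector $w$ with one bit for each patch, define
$$f_w(u)=\tfrac12+\tfrac12K^{-s}\sum_pw_p\,\psi(K(u-p)).$$
The sum has the form $\Psi(Ku)$, where $\Psi$ has derivatives up to order three that are bounded independently of $w$ and $K$. Thus $\nabla^2\Psi$ is uniformly Hölder of order $s-2$, and $f_w$ satisfies (R1).

In each unit cube and patch, consider the box
$$K(u-p)\in[1/4,3/4]^{d-1},\qquad\tfrac12<h\le\tfrac12+\tfrac12K^{-s}.$$
There are at most $n$ boxes, and each contains at least $2^{-d}C_5\log n$ points in expectation. For large $C_5$, all boxes are nonempty with probability $1-o(1)$.

Give each node a region $\{h\le f_w(u)\}$ in its own unit cube, choosing $w$ separately for each node. The points in the box of $p$ are neighbors exactly when $w_p=1$. This gives $2^{nK^{d-1}}$ distinct graphs.

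A HAG determines its graph. For $m\le n^2$, there are $2^{O(m\log n)}$ HAGs with at most $m$ edges and no isolated aggregation nodes. One of our graphs therefore needs size $\Omega(nK^{d-1}/\log n)$, which implies the stated bound. ∎

## E Proof of Theorem 5

*Proof.* Put $\delta=\Delta^{-2/3}$. Call an ordered pair $(x,y)$ *tight* if $1-\delta\le|x-y|\le1$. Its *direction* is the angle of $y-x$. By Chernoff bounds, the following hold with probability $1-o(1)$.

- There are $\Omega(n\Delta^{1/3})$ tight pairs. Indeed, at least a quarter of the annulus around each point lies in $[0,D]^2$.
- Each point has at most $\lambda=O(\log n)$ tight partners in any interval of directions of length $10\sqrt\delta$. Indeed, such an interval is covered by $O(1)$ sectors of a fixed partition, and each sector contains $O(\Delta\delta^{3/2})=O(1)$ partners in expectation.

Let $S$ and $S'$ be sets of points with $|x-y|\le1$ for all $(x,y)\in S\times S'$. We claim that $S\times S'$ contains at most $12\lambda(|S|+|S'|)$ tight pairs.

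Split the directions into twelve arcs of length $\pi/6$, and consider only the tight pairs of $S\times S'$ in one arc. At each point of $S$ and of $S'$, mark the incident pairs whose direction is within $10\sqrt\delta$ of the largest incident direction. This marks at most $\lambda(|S|+|S'|)$ pairs.

Suppose that a pair $(x,y)$ with direction $\theta$ is unmarked. Then there are tight pairs $(x,y')$ and $(x',y)$ in $S\times S'$ with directions $\theta+\alpha$ and $\theta+\beta$, where $\alpha,\beta\in[10\sqrt\delta,\pi/6]$. We have
$$y'-x'=(y'-x)+(y-x')-(y-x),$$
and each of the three terms is within $\delta$ of a unit vector. Moreover,
$$|e^{i\alpha}+e^{i\beta}-1|^2=1+8\sin\tfrac\alpha2\,\sin\tfrac\beta2\,\cos\tfrac{\alpha-\beta}2\ge1+\alpha\beta\ge1+100\delta.$$
Hence $|y'-x'|\ge\sqrt{1+100\delta}-3\delta>1$, a contradiction. This proves the claim.

In a single-layer HAG, a middle node with inputs $S$ and outputs $S'$ uses $|S|+|S'|$ edges. By the claim, it serves $O(\lambda)$ tight pairs per edge. A direct edge serves at most one tight pair. The size is therefore $\Omega(n\Delta^{1/3}/\lambda)$. ∎

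## F Proof of Theorem 6

Put $\delta=\Delta^{-3/(d+2)}$ and $t=\Delta\delta=\Delta^{(d-1)/(d+2)}$. Note that $\Delta\delta^dt^2=1$. Call $x$ *tight* for $y$ if $1-\delta\le|x-y|\le1$.

For a finite nonempty set $S$, let $W_S$ be the set of $y\in\mathbb R^d$ within distance $1$ of every point of $S$. A node with cover $S$ can serve only new nodes in $W_S$. Let $h_S(y)$ be the number of points of $S$ that are tight for $y$.

**Lemma 3.** *For $a>0$, let $Y_a$ be the set of $y\in W_S$ that have tight points $x_1,\dots,x_d\in S$ whose unit vectors $\nu_i=(y-x_i)/|y-x_i|$ satisfy $|\det(\nu_1,\dots,\nu_d)|\ge a$. Then $\operatorname{vol}(Y_a)=O(\delta^d/a^2)$.*

*Proof.* We may assume that $W_S$ is nonempty. For $|w|\le2d$, define
$$\operatorname{cap}(w)=\Big\{z\in W_S:\langle w,z\rangle\ge\max_{z'\in W_S}\langle w,z'\rangle-2d\delta\Big\}.$$
Fix $y\in Y_a$, and let $w=\sum_ic_i\nu_i$ with all $c_i\in[1,2]$. These vectors $w$ fill a set of volume at least $a$.

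Every $z\in W_S$ satisfies
$$\langle\nu_i,z-y\rangle=\langle\nu_i,z-x_i\rangle-|y-x_i|\le\delta.\tag{7}$$
Hence $\langle w,z-y\rangle\le2d\delta$, and so $y\in\operatorname{cap}(w)$.

If $z\in\operatorname{cap}(w)$, then $\langle w,z-y\rangle\ge-2d\delta$. Together with (7), this gives $|\langle\nu_i,z-y\rangle|\le4d\delta$ for every $i$. Thus $\operatorname{vol}(\operatorname{cap}(w))\le(8d\delta)^d/a$.

Now consider all pairs $(y,w)$ with $|w|\le2d$, $y\in\operatorname{cap}(w)$ and $\operatorname{vol}(\operatorname{cap}(w))\le(8d\delta)^d/a$. Integrating over $w$ first shows that their measure is at least $a\operatorname{vol}(Y_a)$. Integrating over $y$ first shows that it is $O(\delta^d/a)$. ∎

*Proof of Theorem 6.* For a position $y$ and independent unit vectors $\nu_1,\dots,\nu_d$, consider the set
$$\Big\{y-\rho\nu:\ 1-\delta\le\rho\le1,\ |\nu|=1,\ \nu=\textstyle\sum_ic_i\nu_i\text{ with all }|c_i|\le1\Big\}.$$
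Its volume is $O(\delta|\det(\nu_1,\dots,\nu_d)|)$. These sets are semialgebraic of bounded complexity, so their class has bounded VC dimension.

We use the following sampling bound [20]. For a class of bounded VC dimension and $n$ independent samples, with probability at least $1/2$, every set of probability $\mu$ contains $O(n\mu+\log n)$ samples. Fix original points with this property, and with at most $d$ of them on any hyperplane. The latter holds almost surely.

**One node rarely supplies many tight points.** Let $S$ be any nonempty subset of the original points, and suppose that $h_S(y)>d$. Choose $d$ tight points of $S$ that maximize $a=|\det(\nu_1,\dots,\nu_d)|$. By general position, $a>0$. By Cramer's rule, all tight points of $S$ lie in the set displayed above. Hence $h_S(y)=O(ta+\log n)$.

It follows that, for a suitable $\lambda=\Theta(\log n)$, the inequality $h_S(y)>\lambda$ implies $a=\Omega(h_S(y)/t)$. Lemma 3 then gives
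$$\operatorname{vol}\{y\in W_S:h_S(y)>H\}=O(\delta^dt^2/H^2)\qquad\text{for all }H\ge\lambda.$$
A new node $y$ has probability density $\Delta/n$. Summing over $H=\lambda,2\lambda,4\lambda,\dots$ gives
$$\mathbb E_y\big[h_S(y)\,\mathbf 1[y\in W_S,\ h_S(y)>\lambda]\big]=O\Big(\frac{\Delta\delta^dt^2}{n\lambda}\Big)=O(1/n).\tag{8}$$

**Each arrival needs many edges.** Suppose that $e_y$ edges are added when $y$ arrives. Every path from an input to the new output has a first new edge. Its tail is an old node, and that node's old cover contains the input. This old cover is also contained in $\mathcal N(y)$, because no edge is deleted. Hence $\mathcal N(y)$ is a union of at most $e_y$ old covers $S$, each with $y\in W_S$.

At least a $2^{-d}$ fraction of the shell around each original point lies in $[0,D]^d$. So $y$ has $\Omega(t)$ tight points in expectation. The covers with $h_S(y)\le\lambda$ supply at most $\lambda e_y$ of them. If the current HAG has $m$ edges, it has at most $m$ covers with more than one point. By (8), conditionally on the past,
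$$\lambda\,\mathbb E[e_y]+O(m/n)\ge\Omega(t).$$
Thus there is a constant $c>0$ such that $\mathbb E[e_y]=\Omega(t/\lambda)$ whenever $m\le cnt$.

If the final size exceeds $cnt$ with probability at least $1/2$, we are done. Otherwise, $m\le cnt$ holds before each arrival with probability at least $1/2$. The $n$ arrivals then add $\Omega(nt/\lambda)$ edges in expectation. ∎

## G Time Complexity of Algorithm 1

We assume real arithmetic with rounding, and constant-time evaluation of $T$, $f_v$, $\nabla f_v$ and $\nabla^2f_v$.

The core network does not depend on the points or the regions. Choosing a representative of a class is a semialgebraic feasibility problem of constant size. Each edge in Steps 1–3 is then found with a constant number of arithmetic operations and one dictionary lookup. Step 4 tests each edge of the input graph once.

If the input graph has edge set $\mathcal E$, the total time is $\tilde O(n+|\mathcal E|+M)$, where $M$ is the stated bound on the size of the HAG. Theorem 3(b) omits Step 4, so its HAG is built from the coordinates alone in time $\tilde O(n\varepsilon^{-d/3})$.
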